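# An Asymptotic Complete Class Theorem for Empirical Error Criteria, for Densities Bounded Away from Zero and Infinity

Claude

*Autonomous unpublished manuscript*

Wegman's empirical error criterion is asymptotically equivalent to the mean integrated square error for kernel and related density estimators, but not for all estimators. Here densities on the unit cube which lie between two known positive constants are considered. It is shown that any estimator can be replaced by one which uses $1+o(1)$ times as many observations, is asymptotically no less accurate, and has its integrated square error and its leave-one-out empirical criterion equivalent to its mean integrated square error at every such density. These statements hold up to an additive $o(L_n/n)$, where $L_n\to\infty$ as slowly as desired. On an equicontinuous class Wegman's original criterion is covered as well. The replacement is an average of posterior means, for a prior obtained nonconstructively. The first two equivalences are also proved for the posterior mean of every fixed prior on such densities, in probability under that prior, along a set of sample sizes of logarithmic density one.

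AMS Subject Classifications: Primary 62G07; Secondary 62C07, 62C10, 62G20.

Key words and phrases: Nonparametric density estimation, empirical error criterion, complete class, posterior mean, relative stability.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $I=[0,1]^d$, and let $\hat f$ be an estimator of $f$. For a weight function $u\ge0$, its Integrated Square Error and Mean Integrated Square Error are

$$\mathrm{ISE}=\int(\hat f-f)^2u,\qquad \mathrm{MISE}=E_f\,\mathrm{ISE}.$$

To compare estimators by simulation, Wegman [17] replaced MISE by an Average Square Error,

$$\mathrm{ASE}=n^{-1}\sum_{i=1}^n[\hat f(X_i)-f(X_i)]^2\,\frac{u(X_i)}{f(X_i)} .$$

The plain average of square errors is the case $u=f$. Let $\mathrm{ASE}^-$ denote the same sum when $X_i$ is left out in computing $\hat f(X_i)$.

Steele [16] showed that this criterion can be misleading. Hall [8] proved that $\mathrm{ASE}/\mathrm{MISE}\to1$ for univariate kernel and orthogonal series estimators. Marron [11] treated ASE and $\mathrm{ASE}^-$ for multivariate kernel estimators over the full range of bandwidths, and Marron and Härdle [12] obtained uniformity in the smoothing parameter for a wider family of estimators. These proofs rest on an expression for the estimator in terms of sums of independent variables.

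Wegman's purpose, however, was to compare estimators of all kinds. In view of Steele's example, the natural question is whether the criterion fails only for estimators that can be discarded, or whether some levels of accuracy can be reached only by estimators whose error stays random.

Theorem 1 answers this for densities between two known positive constants. Apart from $o(n)$ observations and an error barely larger than $1/n$, *every* estimator is dominated by one for which ISE, $\mathrm{ASE}^-$ and MISE are equivalent at *every* such density. On an equicontinuous class the same is true of ASE. Theorem 2 shows that the equivalence of ISE, $\mathrm{ASE}^-$ and MISE is also a general property of Bayes estimators. It holds, with the same error, for an arbitrary prior on these densities, at typical densities and most sample sizes. Neither theorem contains that of [11], which concerns the kernel estimator itself and allows $f$ to vanish.

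Concentration of the loss is known in several other special settings: see Devroye [5] for the $L_1$ error of kernel estimators, Freedman [7] for Gaussian priors, and Chatterjee [4] for least squares under a convex constraint. Closest to Theorem 2 is the work on overlap concentration in Bayesian inference, for which see Barbier [1]. There the model is perturbed by Gaussian side information, the errors are absolute, and the fluctuations due to the data are controlled under a hypothesis on the free energy. Here the model is unperturbed, no structure is required of the prior, and the error is small relative to a risk which may vanish at nearly the parametric rate.

The proof of Theorem 1 has two parts. First the fluctuation of the loss of a posterior mean is bounded by the decrease in Bayes risk due to one more observation. This gives the result on average over any prior. Then a fixed point argument produces a prior for which it holds at each density. The second idea is that of Levin's neutral measure [10]. The control of posterior covariance by additional observations is in the spirit of Montanari [13], and averages of posterior means were used by Barron [2].

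## 2. ASSUMPTIONS AND STATEMENT OF THEOREMS

Let $\mathcal F$ be a class of densities on $I$. The assumptions are

(F.1) there are constants $a,b$ with $0<a\le f\le b$ for all $f\in\mathcal F$,

(F.2) $\mathcal F$ is equicontinuous,

(u.1) $u$ is continuous and strictly positive on $I$.

Assumption (F.2) is needed only for ASE. The weight may depend on $f$. Thus $u\equiv1$ is always allowed, and $u=f$ is allowed when $f$ is continuous. An estimator is any jointly measurable function of $x$ and the sample.

Given a prior $\pi$, under which $f(x)$ is jointly measurable, the posterior mean is

$$\bar f_N(x)=\frac{\int f(x)\prod_{i\le N}f(X_i)\,d\pi(f)}{\int\prod_{i\le N}f(X_i)\,d\pi(f)} .$$

For $n=m+k$, define

$$\tilde f_n=\sum_{j=1}^k\omega_j\bar f_{m+j},\qquad \omega_j=\frac{2j-1}{k^2}. \tag{2.1}$$

This is a probability density. For these estimators, leaving out $X_i$ means deleting the factor $f(X_i)$ wherever it occurs. Throughout, $L_n\ge1$ is a given sequence tending to infinity.

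**THEOREM 1.** *Assume* (F.1). *There are integers $m_n\le n$, with $m_n/n\to1$, having the following property. For every sequence of estimators $\hat f_n$ there are finitely supported priors $\pi_n$, on step function densities with values in $[a,b]$, such that the estimators* (2.1) *with $m=m_n$ satisfy*

$$E_f\{\mathrm{ISE}(\tilde f_n)-\mathrm{ISE}(\hat f_{m_n})\}_+=o(r_n), \tag{2.2}$$

$$E_f|\mathrm{ISE}(\tilde f_n)-\mathrm{MISE}(\tilde f_n)|+E_f|\mathrm{ASE}^-(\tilde f_n)-\mathrm{MISE}(\tilde f_n)|=o(r_n), \tag{2.3}$$

*where $r_n=\mathrm{MISE}(\tilde f_n)+L_n/n$. Under* (F.2) *the priors can be chosen so that also*

$$E_f|\mathrm{ASE}(\tilde f_n)-\mathrm{MISE}(\tilde f_n)|=o(r_n). \tag{2.4}$$

*The priors do not depend on $u$. The relations hold uniformly over $f\in\mathcal F$ and over any set of weights satisfying* (u.1) *which is compact in the supremum norm.*

In particular, at each $f$ where $\mathrm{MISE}(\tilde f_n)\ge L_n/n$, the ratios of these criteria to MISE tend to 1 in probability. Also, by (2.2),

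$$\mathrm{MISE}(\tilde f_n)\le(1+o(1))\,\mathrm{MISE}(\hat f_{m_n})+o(L_n/n).$$

So a risk bound for $\hat f_n$ which varies regularly in $n$ and is at least $L_n/n$ passes to $\tilde f_n$ with the same constant. This applies to exact minimax results and to oracle inequalities alike.

**THEOREM 2.** *Let $\pi$ be any prior on a class satisfying* (F.1). *Let $f$ be drawn from $\pi$, and the sample from $f$. There is a set of integers of logarithmic density one along which the posterior mean $\bar f_n$ satisfies*

$$\mathrm{ISE}=\mathrm{MISE}+o_p(\mathrm{MISE}+L_n/n),\qquad \mathrm{ASE}^-=\mathrm{MISE}+o_p(\mathrm{MISE}+L_n/n)$$

*for every $u$ which satisfies* (u.1) *and depends measurably on $f$.*

Here MISE is the risk at the realized $f$, not the Bayes risk. The theorem is therefore informative for priors which mix different degrees of smoothness. If $n\,\mathrm{MISE}\to\infty$ in prior probability, a slow enough choice of $L_n$ gives $\mathrm{ISE}/\mathrm{MISE}\to1$ and $\mathrm{ASE}^-/\mathrm{MISE}\to1$ along such a set.

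Section 6 shows that Theorem 1 is false if $L_n$ is bounded, if $m_n=n$, or if $a=0$.

## 3. PROOF OF THEOREM 1

Write $A\lesssim B$ for $A\le CB$, where $C$ always denotes a constant depending only on $a$ and $b$.

Enumerate the dyadic subcubes of $I$ as $Q_1=I,Q_2,\dots$. A subscript $\nu$ on a criterion means that $u$ is the indicator of $Q_\nu$, so that $\mathrm{MISE}_1$ is the unweighted risk. For an estimator $\tilde f$ and a competitor $\hat f$, put

$$V=\sum_\nu2^{-\nu}E_f\{|\mathrm{ISE}_\nu-\mathrm{MISE}_\nu|+|\mathrm{ASE}^-_\nu-\mathrm{MISE}_\nu|\},$$

$$V'=\sum_\nu2^{-\nu}E_f\{\mathrm{ISE}_\nu-\mathrm{ISE}_\nu(\hat f)\}_+,\qquad V''=\sum_\nu2^{-\nu}E_f|\mathrm{ASE}_\nu-\mathrm{MISE}_\nu| .$$

Criteria without an argument refer to $\tilde f$.

Given $\varepsilon>0$, take a dyadic partition on whose cubes $u$ oscillates by at most $\varepsilon$. Then $u$ is a nonnegative combination of their indicators plus a function with values in $[0,\varepsilon]$. The criteria are linear and increasing in $u$. Hence the left sides of (2.2), (2.3) and (2.4) are at most

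$$cV'+4\varepsilon\,\mathrm{MISE}_1,\qquad cV+4\varepsilon\,\mathrm{MISE}_1,\qquad cV''+4\varepsilon\,\mathrm{MISE}_1, \tag{3.1}$$

respectively, where $c=c(u,\varepsilon)$ may be taken bounded on compact sets of weights. Moreover $\mathrm{MISE}_1\le\mathrm{MISE}/\min u$.

For large $n$ take $\eta=L_n^{-1/8}$, $k=\lceil\eta n\rceil$ and $m_n=n-k$. Then $n^2(\eta k)^{-3}\le L_n^{3/4}/n$. So Theorem 1 follows from

**THEOREM 3.** *Assume* (F.1). *Let $1\le k\le m$, $n=m+k$ and $0<\eta\le1$, and let $\hat f$ be any estimator based on $X_1,\dots,X_m$. There is a finitely supported prior, on step function densities with values in $[a,b]$, such that* (2.1) *satisfies*

$$V+V'\le\eta\,\mathrm{MISE}_1+Cn^2(\eta k)^{-3}\qquad\text{for every }f\in\mathcal F. \tag{3.2}$$

*Under* (F.2) *there are numbers $\gamma_m\to0$, depending only on $\mathcal F$, and a prior of the same kind for which* (3.2) *holds with $V''$ added on the left and $C\gamma_m\mathrm{MISE}_1$ added on the right.*

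## 4. PROOF OF THEOREM 3

Two general lemmas are needed. The first is an $L_1$ Poincaré inequality of the kind studied by Bobkov and Götze [3], and the proof is the semigroup argument of Ledoux [9]. Let $E_i$ and $\operatorname{var}_i$ denote mean and variance in $X_i$, the other variables being held fixed.

**LEMMA 1.** *For a bounded function $F$ of independent variables $X_1,\dots,X_N$,*

$$E|F-EF|\le2E\Big(\sum_i\operatorname{var}_iF\Big)^{1/2}.$$

*Proof.* Let $G=\operatorname{sign}(F-EF)$ and $G_{s,i}=\prod_{l\ne i}(s+(1-s)E_l)G$. Differentiating $\prod_l(s+(1-s)E_l)G$ in $s$ gives

$$E|F-EF|=\int_0^1E\sum_i\operatorname{cov}_i(F,G_{s,i})\,ds .$$

Fix a point $(x_1,\dots,x_N)$. Let $Z_l$, independently over $l$, equal $x_l$ with probability $s$ and a fresh copy of $X_l$ otherwise. Then

$$1\ge\operatorname{var}G(Z)\ge\sum_i\operatorname{var}E[G(Z)\mid Z_i]\ge(1-s)\sum_i(\operatorname{var}_iG_{s,i})(x_1,\dots,x_N).$$

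Now use the Schwarz Inequality and $\int_0^1(1-s)^{-1/2}ds=2$. ∎

From here through Lemma 4, $f$ is drawn from a prior on densities with values in $[a,b]$, and $E$ includes the average over $f$. The weight $u$ is a fixed measurable function with values in $[0,1]$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(I)$, and $\|\psi\|_*=(E\|\psi\|^2)^{1/2}$. Superscripts $i$ and $il$ indicate observations left out.

The second lemma is the covariance argument for deleted estimates of Rogers and Wagner [15].

**LEMMA 2.** *Let $\psi,\psi^i,\psi^{il}$ be bounded functions of $x$, $f$ and the sample, where $\psi^i$ does not involve $X_i$, and $\psi^{il}$ involves neither $X_i$ nor $X_l$. Suppose that $\|\psi-\psi^i\|_*\le s$, $\|\psi^i-\psi^{il}\|_*\le s$ and $\|\psi^i\|_*\le t$ for all $i\neq l$. Then*

$$E\Big|n^{-1}\sum_i\frac{\psi^i(X_i)}{f(X_i)}-\int\psi\Big|\lesssim s+tn^{-1/2}.$$

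*Proof.* Let $\xi_i=\psi^i(X_i)/f(X_i)-\int\psi^i$, and define $\xi_i^l$ in the same way from $\psi^{il}$. Both have mean zero given $f$ and all observations but $X_i$. Hence, for $i\ne l$,

$$E\xi_i\xi_l=E(\xi_i-\xi_i^l)(\xi_l-\xi_l^i)\le s^2/a .$$

Also $E\xi_i^2\le t^2/a$ and $E|\int(\psi^i-\psi)|\le s$. The bound follows. ∎

Next some facts about posteriors are collected. Let $\Gamma_N(x,y)$ be the posterior covariance of $f(x)$ and $f(y)$ given $X_1,\dots,X_N$. Put

$$H_N=\Big(\iint\Gamma_N^2\Big)^{1/2},\qquad R_N=\|\bar f_N-f\|_*^2,\qquad\delta_N=R_N-R_{N+1},\qquad\kappa=b/a .$$

By Bayes' formula,

$$\bar f_{N+1}-\bar f_N=\Gamma_N(\cdot,X_{N+1})/\bar f_N(X_{N+1}). \tag{4.1}$$

The sequence $\bar f_N$ is a martingale, and $\bar f_N$ is the conditional density of $X_{N+1}$ given the past. Therefore

$$\delta_N=\|\bar f_{N+1}-\bar f_N\|_*^2,\qquad a\delta_N\le EH_N^2\le b\delta_N. \tag{4.2}$$

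Each posterior is at least $1/\kappa$ times the preceding one. Since a variance is a minimum of mean squares, $\Gamma_N\le\kappa\Gamma_{N+1}$ as positive operators. Trace and Hilbert–Schmidt norm respect this order, so

$$H_N\le\kappa H_{N+1},\qquad R_N\le\kappa R_{N+1},\qquad\delta_N\le\kappa^3\delta_{N+1}. \tag{4.3}$$

Finally, for any function $z$ determined by $X_1,\dots,X_N$,

$$E[\langle z,\bar f_N-f\rangle^2\mid X_1,\dots,X_N]=\langle z,\Gamma_Nz\rangle\le H_N\|z\|^2. \tag{4.4}$$

The next lemma is the central estimate.

**LEMMA 3.** *Let $D_N=\int(\bar f_N-f)^2u$. For every prior on densities with values in $[a,b]$ and every $N\ge1$,*

$$E|D_N-E(D_N\mid f)|\lesssim N^{1/2}\delta_N^{3/4}.$$

*Proof.* Condition on $f$, and let $\xi_i=\operatorname{var}_iD_N$. Write $\Gamma=\Gamma_{N-1}$, $H=H_{N-1}$, $\Gamma_y=\Gamma(\cdot,y)$ and $e=\bar f_{N-1}-f$. When $X_N=y$, (4.1) gives

$$D_N-D_{N-1}=\frac{2\langle u\Gamma_y,e\rangle}{\bar f_{N-1}(y)}+\frac{\langle u\Gamma_y,\Gamma_y\rangle}{\bar f_{N-1}(y)^2}.$$

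Hence

$$\xi_N\lesssim\int\langle u\Gamma_y,e\rangle^2dy+\int\|\Gamma_y\|^4dy .$$

By (4.4), the posterior mean of the first integral is at most $H\int\|\Gamma_y\|^2dy=H^3$. For the second, note that $\|\Gamma_y\|^2$ is the posterior covariance of $\langle\Gamma_y,f\rangle$ and $f(y)$, which is at most $bH^{1/2}\|\Gamma_y\|$. So $\|\Gamma_y\|^2\le b^2H$, and the second integral is at most $b^2H^3$.

Let $H^{(i)}$ be $H_N$ computed without $X_i$. By symmetry, (4.2) and (4.3), and with $0/0=0$,

$$E(\xi_i/H^{(i)})\lesssim EH_{N-1}^2\lesssim\delta_N .$$

By (4.3), $H^{(i)}\le\kappa H_N$ for all $i$ at once. Therefore

$$E\Big(\sum_i\xi_i\Big)^{1/2}\le(\kappa EH_N)^{1/2}\Big(\sum_iE\frac{\xi_i}{H^{(i)}}\Big)^{1/2}\lesssim\delta_N^{1/4}(N\delta_N)^{1/2}.$$

Lemma 1, applied conditionally on $f$, completes the proof. ∎

A single $\delta_N$ may be large. The weights in (2.1) are chosen so that the relevant average of the $\delta_N$ is controlled by the Bayes risk of $\tilde f_n$ itself.

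**LEMMA 4.** *Let $m,k,n$ be as in Theorem 3, let $\hat f$ be based on $X_1,\dots,X_m$ and take values in $[a,b]$, and let $\rho=\|\tilde f_n-f\|_*^2$. Then the criteria of $\tilde f_n$ satisfy*

$$E|\mathrm{ISE}-\mathrm{MISE}|+E\{\mathrm{ISE}-\mathrm{ISE}(\hat f)\}_++E|\mathrm{ASE}^--\mathrm{ISE}|\lesssim n^{1/2}(\rho/k)^{3/4}+(\rho/k)^{1/2}. \tag{4.5}$$

*Suppose also that $1/m\le\gamma\le b$, and that some estimator $h$ with values in $[a,b]$, based on $m$ observations, has $P(\sup|h-f|>\gamma)\le m^{-4}$. Then*

$$E|\mathrm{ASE}-\mathrm{ASE}^-|\lesssim\gamma\rho+1/n. \tag{4.6}$$

*Proof.* Put $e_j=\bar f_{m+j}-f$, $t_j=j/k$ and $\lambda_j=t_j^4-t_{j-1}^4$. Then

$$\sum_{l\le j}\omega_l=t_j^2,\qquad\sum_{\max(l,l')=j}\omega_l\omega_{l'}=\lambda_j,\qquad\omega_j\le\frac{2t_j}k,\qquad\lambda_j\le\frac{4t_j^3}k .$$

Since $E\langle e_l,e_j\rangle=R_{m+j}$ for $l\le j$, summation by parts gives

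$$\rho=\sum_j\lambda_jR_{m+j}\ge\sum_jt_j^4\delta_{m+j}. \tag{4.7}$$

By concavity,

$$k^{-1}\sum_jt_j^{4\theta}\delta_{m+j}^\theta\le(\rho/k)^\theta,\qquad0<\theta\le1. \tag{4.8}$$

The four quantities in (4.5) and (4.6) are now bounded in turn.

For the first, expand the square to get

$$\mathrm{ISE}=\sum_j\lambda_jD_{m+j}+2\sum_j\omega_j\langle uU_j,e_j\rangle, \tag{4.9}$$

where

$$U_j=\sum_{l<j}\omega_l(e_l-e_j)=-\sum_{l<j}t_l^2(\bar f_{m+l+1}-\bar f_{m+l}).$$

The function $U_j$ is determined by $X_1,\dots,X_{m+j}$. Martingale differences are orthogonal, so $\|U_j\|_*^2\le\rho$ by (4.7). By (4.4) and (4.2),

$$E|\langle uU_j,e_j\rangle|\le E(H_{m+j}^{1/2}\|U_j\|)\lesssim\delta_{m+j}^{1/4}\rho^{1/2}.$$

Thus, by (4.8), the mean absolute value of the last sum in (4.9) is $\lesssim\rho^{1/2}(\rho/k)^{1/4}\le n^{1/2}(\rho/k)^{3/4}$. By Lemma 3 and (4.8),

$$\sum_j\lambda_jE|D_{m+j}-E(D_{m+j}\mid f)|\lesssim n^{1/2}(\rho/k)^{3/4}.$$

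Since $\mathrm{MISE}=E(\mathrm{ISE}\mid f)$, the first term of (4.5) is bounded as claimed.

For the second, let $z=\hat f-\bar f_{m+j}$. Then, with $0/0=0$,

$$D_{m+j}-\mathrm{ISE}(\hat f)=-2\langle uz,e_j\rangle-\langle uz,z\rangle\le\frac{\langle uz,e_j\rangle^2}{\langle uz,z\rangle}.$$

By (4.4), the mean of the right side is at most $EH_{m+j}\lesssim\delta_{m+j}^{1/2}$. Average with the weights $\lambda_j$, and use (4.8) and (4.9).

For the third, let $G_l=\sum_{j\ge l}\omega_je_j$ and $B_l=G_l+G_{l+1}$, so that

$$(\tilde f_n-f)^2=\sum_l\omega_le_lB_l .$$

This identity remains true when observations are left out. The computation in (4.7), together with (4.3), shows that $\|G_l\|_*^2\le\rho$ and $\|G_l^i\|_*^2\le\kappa\rho$. By (4.2), (4.3) and exchangeability, leaving out a first or a second observation changes $e_j$ by $\lesssim\delta_{m+j}^{1/2}$ in the norm $\|\cdot\|_*$.

Truncate $B_l$ and its deleted versions to $[-\tau,\tau]$. This changes $e_lB_l$ by at most $bB_l^2/\tau$. Its effect on the integral, and on the leave-one-out average, is therefore $\lesssim\rho/\tau$ in mean. Lemma 2 applies to $ue_l$ times the truncated $B_l$, with

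$$s\lesssim\tau\delta_{m+l}^{1/2}+\sum_{j\ge l}\omega_j\delta_{m+j}^{1/2},\qquad t\lesssim\rho^{1/2}.$$

Taking the infimum over $\tau$ for each $l$, and summing,

$$E|\mathrm{ASE}^--\mathrm{ISE}|\lesssim\rho^{1/2}\sum_l\omega_l\delta_{m+l}^{1/4}+\sum_j\omega_jt_j^2\delta_{m+j}^{1/2}+(\rho/n)^{1/2}.$$

By (4.8), this completes the proof of (4.5).

For the fourth, fix $i$. Let $v_j(x)$ be the posterior variance of $f(x)$ given those of $X_1,\dots,X_{m+j}$ other than $X_i$. By (4.1),

$$0\le\tilde f_n(X_i)-\tilde f_n^{\,i}(X_i)\le a^{-1}\sum_j\omega_jv_j(X_i).$$

Compute $h$ from $m$ of the conditioning observations. Then $v_j\le\gamma^2+b^2\beta_j$, where $\beta_j$ is the posterior probability that $\sup|h-f|>\gamma$, and $E\beta_j\le m^{-4}$. Bounding the factor with the smaller index in each product gives

$$\Big(\sum_j\omega_jv_j\Big)^2\le\Big(\gamma^2+b^2\sum_j\beta_j\Big)\sum_j\lambda_jv_j .$$

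Now $v_j\le b^2$ and $E\int\sum_j\lambda_jv_j\le\kappa\rho$, so

$$E\frac{[\tilde f_n(X_i)-\tilde f_n^{\,i}(X_i)]^2}{f(X_i)}\lesssim\gamma^2\rho+km^{-4}.$$

Since $E\,\mathrm{ASE}^-\le\kappa\rho$, the bound (4.6) follows on taking $\varepsilon=\gamma$ in

$$|(x+y)^2-x^2|\le\varepsilon x^2+(1+1/\varepsilon)y^2. \tag{4.10}$$

This proves the lemma. ∎

It remains to pass from prior averages to individual densities. The problem is first made finite dimensional.

Truncating $\hat f$ to $[a,b]$ does not increase any $\mathrm{ISE}_\nu(\hat f)$, so assume this has been done. Take a dyadic grid so fine that $Q_1,\dots,Q_n$ are unions of cells. All the criteria are bounded, so the terms with $\nu>n$ contribute $\lesssim2^{-n}$ and will be ignored.

The joint density of $X_1,\dots,X_m$ is at most $b^m$. By martingale convergence in $L_1(I^{m+1})$, for a fine enough grid, replacing $\hat f$ by its averages over products of cells changes $V'$ by at most $1/n$, for every $f$. So assume that $\hat f$ is constant on cells and depends on the data only through the cells $Y_1,\dots,Y_m$ containing them.

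Let $\Pi$ denote averaging over cells, and consider priors on $\Pi\mathcal F$. Then $\tilde f_n$ and its deleted versions are also constant on cells, and depend only on $Y=(Y_1,\dots,Y_n)$. The law of $Y$ is the same under $f$ and under $p=\Pi f$.

It suffices to prove the theorem at $p$. Indeed, let $u$ be the indicator of $Q_\nu$, with $\nu\le n$. The $\mathrm{ISE}_\nu$ of either estimator at $f$ exceeds its value at $p$ by exactly $q_\nu=\int u(f-p)^2$. For either empirical criterion the excess is $n^{-1}\sum\zeta_i$, where

$$\zeta_i=u(X_i)\Big\{\frac{(z_i-f(X_i))^2}{f(X_i)}-\frac{(z_i-p(X_i))^2}{p(X_i)}\Big\}$$

and $z_i\in[a,b]$ is a function of $Y$. Given $Y$, the $\zeta_i$ are independent, with means $(u\,\Pi[(f-p)^2]/p)(X_i)$. These means depend only on $Y_i$. Hence the $\zeta_i$ are uncorrelated with mean $q_\nu$. Also $|\zeta_i|\lesssim|f-p|(X_i)$, so

$$E_f\Big|n^{-1}\sum_i\zeta_i-q_\nu\Big|\lesssim(q_1/n)^{1/2}.$$

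The total cost of passing from $p$ to $f$ is thus at most $\eta q_1+C/(\eta n)$. This is absorbed in (3.2), because $\mathrm{MISE}_1$ increases by $q_1$.

Under (F.2), let $h$ be a dyadic histogram with of order $m^{1/2}$ cells, truncated to $[a,b]$, and let the grid refine its partition. Bernstein's inequality and equicontinuity give numbers $\gamma_m\in[1/m,b]$, tending to zero and not depending on the grid, with $P_p(\sup|h-p|>\gamma_m)\le m^{-4}$ for all $p\in\Pi\mathcal F$. So (4.6) is available.

As functions of the true density $p$, the quantities $V,V',V''$ and $\mathrm{MISE}_1$ are Lipschitz in the supremum norm, with a constant which does not depend on the prior. This is because the criteria are bounded and Lipschitz in $p$, and the laws of the samples from $p$ and $p'$ differ by at most $n\sup|p-p'|$ in total variation. The set $\Pi\mathcal F$ is bounded and finite dimensional. So, at a further cost of $1/n$, it suffices to prove (3.2) on a suitable finite subset $\{p_1,\dots,p_S\}$ of it.

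For a prior $\pi=(\pi_1,\dots,\pi_S)$ on this set, let $\Phi_s(\pi)$ be the left side of (3.2) minus the right side, when the estimator uses $\pi$ and the true density is $p_s$. Under (F.2), include the additional terms. Each $\Phi_s$ is continuous, since the denominators in Bayes' formula are at least $a^n$. The prior mean of $\mathrm{MISE}_1$ is $\rho$. By Young's inequality, any fixed multiple of the right side of (4.5) is at most $\eta\rho+Cn^2(\eta k)^{-3}$. So Lemma 4 shows that, for a suitable $C$,

$$\sum_s\pi_s\Phi_s(\pi)\le0\qquad\text{for every }\pi. \tag{4.11}$$

The last step is a case of Ky Fan's inequality [6], proved here with the map of Nash [14]. Let $A(\pi)=\sum_s\Phi_s(\pi)_+$. By Brouwer's theorem the map

$$\pi_s\mapsto\frac{\pi_s+\Phi_s(\pi)_+}{1+A(\pi)}$$

has a fixed point, at which $\Phi_s(\pi)_+=\pi_sA(\pi)$ for all $s$. If $A(\pi)>0$, then $\Phi_s(\pi)>0$ whenever $\pi_s>0$, contrary to (4.11). Hence $\Phi_s(\pi)\le0$ for every $s$, and Theorem 3 is proved. ∎

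## 5. PROOF OF THEOREM 2

Replacing $L_n$ by the smaller sequence $n\min_{l\le n}(L_l/l)$, which also tends to infinity, assume that $L_n/n$ is nonincreasing. Let $V_N$ be the quantity $V$ of Section 3 for $\bar f_N$, and let $s_N=\mathrm{MISE}_1(\bar f_N)+L_N/N$. Both are functions of $f$. By (3.1) and the Markov Inequality, it is enough to show that $V_N/s_N\to0$ in prior probability along a set of logarithmic density one.

For any prior and $N\ge2$, Lemma 3, together with Lemma 2 for $\psi=u(\bar f_N-f)^2$, gives

$$EV_N\lesssim N^{1/2}\delta_N^{3/4}+\delta_N^{1/2}+(R_N/N)^{1/2}. \tag{5.1}$$

This will be applied separately to each order of magnitude of the risk. Fix $n$. For $j\ge0$ put

$$\sigma_j=2^{j+1}L_n/n,\qquad A_j=\{f:\sigma_j/2\le s_n<\sigma_j\},\qquad\alpha_j=\pi(A_j).$$

If $\alpha_j>0$, let $E^j$ and $g_N$ be the expectation and the posterior mean for the prior $\pi(\cdot\mid A_j)$. Its Bayes risk with $n$ observations is at most $\sigma_j$, because $\bar f_n$ achieves this. So its increments $\delta_N$, $N\ge n$, have sum at most $\sigma_j$. By concavity, the average over $n<N\le2n$ of the right side of (5.1), for this prior, is

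$$\lesssim n^{1/2}(\sigma_j/n)^{3/4}+(\sigma_j/n)^{1/2}\lesssim\sigma_jL_n^{-1/4}.$$

Next $g_N$ is compared with $\bar f_N$, by the argument of [2]. The law of the data under $\pi(\cdot\mid A_j)$ has density at most $1/\alpha_j$ with respect to their law under $\pi$. The two predictive densities are $g_N$ and $\bar f_N$. For densities bounded by $b$, square $L_2$ distance is at most $4b$ times Kullback–Leibler divergence. So the chain rule gives

$$\sum_N\Delta_N\le4b\log(1/\alpha_j),\qquad\text{where }\Delta_N=E^j\|g_N-\bar f_N\|^2 .$$

Use (4.10) with $\varepsilon=L_n^{-1/2}$. For $N>n$, replacing $g_N$ by $\bar f_N$ changes each of $\mathrm{ISE}_\nu$, $\mathrm{MISE}_\nu$ and $\mathrm{ASE}^-_\nu$, in $E^j$-mean, by at most

$$L_n^{-1/2}\sigma_j+2L_n^{1/2}(\Delta_N+\Delta_{N-1}).$$

Also $E^js_N\le3\sigma_j+2\Delta_N$. Multiply these bounds by $\alpha_j/\sigma_j$ and sum over $j$. Since $\sum_j\alpha_j\log(1/\alpha_j)/(n\sigma_j)\le1/L_n$, it follows that

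$$\frac1n\sum_{n<N\le2n}E\frac{V_N}{s_n}\lesssim L_n^{-1/4},\qquad\frac1n\sum_{n<N\le2n}E\frac{s_N}{s_n}\lesssim1. \tag{5.2}$$

It remains to replace $s_n$ by $s_N$ in the first bound. Let $\sum^*$ denote summation over $n\le T$ and $n<N\le2n$ with weights $n^{-2}$. Each $n$ receives total weight $1/n$. Each $N\le T$ receives $1/N+O(N^{-2})$, and all $N>T$ together receive $O(1)$. Since $1/N\le s_N\le b^2+L_1$, cancellation gives

$${\sum}^*E\log(s_n/s_N)=O(\log T).$$

By the second bound in (5.2), the negative parts contribute $O(\log T)$. Hence $\sum^*E\log_+(s_n/s_N)=O(\log T)$. For fixed $\varepsilon>0$ and $K>1$, the Markov Inequality now yields

$$\sum_{N\le T}\frac{P(V_N>\varepsilon s_N)}N\le O(1)+{\sum}^*\{P(V_N>\varepsilon s_n/K)+P(s_n>Ks_N)\}\le o(\log T)+\frac{O(\log T)}{\log K},$$

where the last implied constant does not depend on $K$. Let $T\to\infty$ and then $K\to\infty$. As $\varepsilon$ is arbitrary, the logarithmic averages of $E\min(1,V_N/s_N)$ tend to zero. A nonnegative sequence with this property tends to zero along a set of logarithmic density one. ∎

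## 6. EXAMPLES

Take $d=1$ and $u\equiv1$, and let $\chi_1,\chi_2,\dots$ be the nonconstant Walsh functions. In the first three examples no estimator at all satisfies (2.2) and the ISE part of (2.3) uniformly in $f$. Note that those two relations imply

$$\mathrm{MISE}(\tilde f_n)\,P_f\{\mathrm{ISE}(\hat f_{m_n})=0\}=o(r_n). \tag{6.1}$$

**EXAMPLE 1** ($L_n$ cannot be bounded). Give equal prior weight to the two densities $1\pm n^{-1/2}\chi_1$, and let the competitor be the posterior mean from $m_n\sim n$ observations. By the central limit theorem, $n$ times its ISE, and likewise $n\,\mathrm{ISE}(\bar f_n)$, converges in law and in expectation to $(1-\tanh(1+Z))^2$, with $Z$ standard normal.

If $L_n$ is bounded, (2.2) forces the excess Bayes risk $E\|\tilde f_n-\bar f_n\|^2$ to be $o(1/n)$. Then $n\,\mathrm{ISE}(\tilde f_n)$ has the same nondegenerate limit, contrary to (2.3).

**EXAMPLE 2** ($m_n$ cannot equal $n$). Let $f_s=1+\chi_s/2$ for $s\le S=\lfloor e^{nJ}\rfloor$, where $J=\int f_1\log f_1$, and let $\Lambda_s=\prod_if_s(X_i)$. Under $f_s$, the probabilities of $\Lambda_s>nS$ and of $\Lambda_s>S/n$ both tend to $1/2$. Also $E_s\Lambda_t=1$ for $t\ne s$. So maximum likelihood finds $f_s$ exactly with probability at least $1/2-o(1)$.

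If $m_n=n$ and $L_n\le n$, then (6.1) makes $\tilde f_n$ uniformly consistent, and so $s$ can be identified with probability tending to one. But any rule $\hat s$ has

$$S^{-1}\sum_sP_s(\hat s=s,\ \Lambda_s\le S/n)\le1/n,$$

so its average probability of success is at most $1/2+o(1)$.

**EXAMPLE 3** ($a$ cannot be zero). Let $J_s$, $s\le n/2$, be disjoint intervals of length $1/n$ in $(1/2,1]$, and let $\theta^2=(\log n)/(4n)$. Let $f_s$ equal $2(1-1/n)(1+\theta\chi_s(2x))$ on $[0,1/2]$, one on $J_s$, and zero elsewhere. With probability tending to $1-e^{-1}$, one of the first $m_n$ observations reveals $s$.

For $L_n=\log n$, (6.1) gives $\mathrm{MISE}(\tilde f_n)=o(\theta^2)$. Since $\|f_s-f_t\|\ge\theta$, this identifies $s$ with probability tending to one. But with probability tending to $e^{-1}$ all $n$ observations lie in $[0,1/2]$. Given this event, their law has divergence at most $n\theta^2=(\log n)/4$ from the uniform law. By Fano's inequality the average conditional probability of error is at least $3/4-o(1)$.

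**EXAMPLE 4** (without (F.2), ASE can fail for posterior means). Divide $[0,1]$ into $n^3$ equal cells. In each, independently, let $f=3/2$ on a randomly chosen half and $f=1/2$ on the other. With probability tending to one the observations occupy different cells. Then $\bar f_n=1$ on the empty cells, while $\bar f_n(X_i)=5/4$. Hence ISE, MISE and $\mathrm{ASE}^-$ tend to $1/4$, but ASE tends to $5/16$.
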